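\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\un}[1]{\|#1\|_{\mathrm u}}
\newcommand{\an}[1]{\|#1\|_{\mathcal A}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Positive Higher Order Unscented Transforms\\ for Gaussian-Smoothed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

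\begin{document}
\maketitle

\begin{abstract}
An unscented transform of degree $k$ replaces a distribution on $\R^d$ by finitely many weighted $\sigma$-points with the same moments up to order $k$. When the weights must be positive, Tchakaloff's theorem provides about $d^k/k!$ points, and this count is sharp in general. We show that a fixed amount of Gaussian noise saves almost a factor of $d$. Fix an even $k\ge4$. Let $Y$ be any random vector whose one-dimensional marginals have $L^k$ norm at most $M$, where $M\ge1$, and let $Z$ be an independent standard Gaussian vector. We prove that $Y+Z$ has an exact positive rule with $O(M^{2k}d^{k-1}\log(dM))$ points. If a small fixed relative error is allowed on nonnegative polynomials, the logarithm disappears. The order $d^{k-1}$ is necessary in the worst case for both problems. The main tool is a dimension-free solvability theorem for the truncated moment problem: standardized cumulants are realized by a polynomial image of a Gaussian whenever their matrix unfoldings have operator norm below a constant depending only on $k$. For such cumulants the positive rule can be computed from the moments alone, by a randomized algorithm with polynomially many arithmetic operations.
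\end{abstract}

\section{Introduction}

Many computations in uncertainty quantification reduce to estimating $\E[f(X)]$, where $X$ is a random vector in $\R^d$ and each evaluation of $f$ is expensive. An unscented transform uses a quadrature rule
\begin{equation}\label{rule}
\E[f(X)]\approx\sum_{i=1}^N w_if(\sigma_i)
\end{equation}
whose nodes, the $\sigma$-points, reproduce the moments of $X$ up to some order $k$. The cost of the rule is $N$. Its sensitivity to errors in $f$ is the condition number $\sum_i|w_i|$, which takes its least value, one, when the weights are positive. For $k=2$ the transform of Julier and Uhlmann \cite{JU} achieves positive weights with $O(d)$ nodes.

Easley and Berry \cite{EB} introduced the Higher Order Unscented Transform (HOUT), which also matches arbitrary skewness and kurtosis tensors up to a tolerance $\tau$. It is built from approximate rank-1 decompositions of these tensors. Their convergence estimate guarantees $O(d^4)$ nodes for each digit of accuracy. Some of the weights are negative, and the condition number grows like $1/\tau$. It is natural to ask when a higher order transform can be exact, positive and small at the same time.

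Counting parameters suggests what small should mean. There are about $d^k/k!$ moments and each node carries $d+1$ parameters, so a typical distribution needs at least about $d^{k-1}/k!$ nodes. With signed weights this order is attained, by bounds on maximal tensor rank \cite{BT,dDS}; see \cite{BM} for recent progress on such bounds. With positive weights the general result is Tchakaloff's theorem \cite{Tch,BaT}, which gives $\binom{d+k}{k}$ nodes, one for each moment. Di Dio and Kummer \cite{dDK}, following Riener and Schweighofer \cite{RS}, showed that this is asymptotically sharp. Reweighting a random sample \cite{HOL} also leads to order $d^k$. Much smaller positive rules exist for the Gaussian and for other highly symmetric measures \cite{Kup}, but their construction depends on the symmetry. A recent treatment of $\sigma$-point design as positive cubature is \cite{MS}.

In this paper we show that Gaussian noise can take the place of symmetry. We fix an even $k\ge4$, since it is in even degree that positivity constrains the highest moments. Suppose that $X=Y+Z$, where $Z$ is a standard Gaussian vector independent of $Y$, and that $\E\ip{Y}{v}^k\le M^k$ for all unit vectors $v$, with $M\ge1$. Nothing else is assumed about $Y$. After an affine change of variables, the forecast of a nonlinear model with nondegenerate additive Gaussian noise and finite $k$th moments has this form for some $M$. We prove that $X$ has an exact positive rule with
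\[
N\le C_kM^{2k}d^{k-1}\log(dM)
\]
nodes. For bounded $M$ this is within a logarithm of the parameter count. Without the noise, order $d^k$ nodes can be necessary even when $M$ is bounded.

The difficulty is one of scale. A sample of size comparable to $d^{k-1}$ misses the $k$th moment tensor by about $\sqrt d$ in the Frobenius norm. A bounded reweighting of a Gaussian density can repair only an error of order one in a typical direction. However, every matrix unfolding of the sampling error has operator norm of order one. We prove that any perturbation of the Gaussian cumulants whose unfoldings are small, by a margin independent of $d$, is produced by a polynomial change of variables. The noise can therefore cancel the error of one sample through a second, lighter sample, and the process can be repeated.

Polynomial transformations of Gaussians are a classical way to adjust cumulants. They go back to Cornish and Fisher \cite{CF}, appear in simulation in the work of Fleishman \cite{Fl} and of Vale and Maurelli \cite{VM}, and have a tensor formulation in \cite{McC}. What is new here, to our knowledge, is a norm in which the matching equations can be solved uniformly in the dimension. The estimate behind it reads a tensor contraction as a product of operators, an idea used by Mingo and Speicher \cite{MSp} for graphs of matrices. The scale $\sqrt d$ also occurs in Blekherman's volume estimates for the dual cone of nonnegative forms \cite{Bl}, which do not decide whether a given tensor is a moment tensor.

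Section \ref{sec:back} collects notation for rules, tensors and cumulants. In Section \ref{sec:poly} we solve the cumulant equations. In Section \ref{sec:ut} we construct the positive transform and bound its cost. We also obtain, for arbitrary skewness and kurtosis, an exact signed transform whose condition number is $O(\log d)$ for log-concave distributions. Section \ref{sec:lower} contains lower bounds, and Section \ref{sec:conc} lists the questions that remain open.

\section{Background}\label{sec:back}

Throughout, $k\ge4$ is even and $d\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. The Euclidean norm of a vector is $|x|$, and $Z$ is a standard Gaussian vector in $\R^d$.

\subsection{Positive Rules}

\begin{definition}[Positive, exact and approximate rules]
A rule \eqref{rule} is \textbf{positive} if $w_i>0$ and $\sum_iw_i=1$. It is \textbf{exact} if \eqref{rule} is an equality for all polynomials of degree at most $k$. It has \textbf{relative error} $\tau$ if
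\[
\Big|\sum_iw_ip(\sigma_i)-\E p(X)\Big|\le\tau\,\E p(X)
\]
for every polynomial $p$ of degree at most $k$ that is nonnegative on $\R^d$.
\end{definition}

\begin{definition}[$M$-bounded random vector]
A random vector $X$ is \textbf{$M$-bounded} if $\E\ip{X}{v}^k\le M^k$ for every unit vector $v$.
\end{definition}

In this case Jensen's inequality gives $\E|X|^k\le M^kd^{k/2}$. The sum of an $M$-bounded vector and an $M'$-bounded vector is $(M+M')$-bounded.

\subsection{Tensor Unfoldings and Tensor Norms}

Let $T$ be a tensor of order $j\ge2$ on $\R^d$. Dividing its $j$ indices into two nonempty groups turns $T$ into a matrix, called an \emph{unfolding} of $T$.

\begin{definition}[Unfolding norm]
The \textbf{unfolding norm} $\un T$ is the largest operator norm of an unfolding of $T$. For a list $U=(U_2,\dots,U_k)$ of symmetric tensors of orders $2,\dots,k$, we set $\un U=\max_j\un{U_j}$.
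\end{definition}

An unfolding with one index in a group has rank at most $d$, so
\begin{equation}\label{compare}
\un T\le\|T\|_F\le\sqrt d\,\un T .
\end{equation}
For example, $\sum_ie_i^{\otimes j}$ has unfolding norm $1$ and Frobenius norm $\sqrt d$.

\subsection{Moment Series}

Let $\A$ be the algebra of real polynomials in $\xi\in\R^d$ modulo terms of degree greater than $k$. We write its elements as
\[
F=\sum_{j=0}^k\frac1{j!}\ip{F_j}{\xi^{\otimes j}}
\]
with symmetric tensors $F_j$. If $\Sym$ denotes the average over permutations of the indices, then
\begin{equation}\label{product}
(FG)_j=\sum_{a=0}^j\binom ja\Sym(F_a\otimes G_{j-a}).
\end{equation}

\begin{definition}[Moment series]
The \textbf{moment series} $\Phi(\nu)\in\A$ of a measure $\nu$ has coefficients $\Phi(\nu)_j=\int x^{\otimes j}\,d\nu$. We write $\Phi(X)$ for the series of the law of $X$. The \textbf{cumulants} $\kappa_j(X)$ are the coefficients of $\log\Phi(X)$.
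\end{definition}

The series is linear in the measure, and $\Phi(X+X')=\Phi(X)\Phi(X')$ for independent vectors. We measure series by
\[
\an F=\max\big\{|F_0|,\ \|F_1\|_F,\ \dots,\ \|F_{k-1}\|_F,\ \un{F_k}\big\}.
\]
Only the top coefficient is measured in the unfolding norm.

\begin{lemma}\label{series}
\textup{(a)} We have $\an{FG}\le2^k\an F\an G$. If $\an F\le2^{-k-1}$, then $1+F=\exp G$ for some $G$ with $\an G\le2\an F$.

\textup{(b)} If $X$ is $M$-bounded and $1\le j\le k$, then the coefficients of order $j$ of $\Phi(X)$ and of $\Phi(X)^{-1}$ have Frobenius norm at most $CM^jd^{(j-1)/2}$.
\end{lemma}

\begin{proof}
(a) In \eqref{product} the tensors $F_k$ and $G_k$ are multiplied only by scalars. All other terms are bounded in the Frobenius norm, which is multiplicative for tensor products. This gives the first claim. The power series of $\log(1+F)$ then gives the second.

(b) Put $m_j=\E X^{\otimes j}$. Fixing $j-1$ indices of $m_j$ leaves a vector of length at most $M^j$, by H\"older's inequality. Hence $\|m_j\|_F\le M^jd^{(j-1)/2}$. Next, $\Phi(X)^{-1}=\sum_{l=0}^k(1-\Phi(X))^l$. Its coefficient of order $j$ is a combination, with coefficients depending only on $k$, of tensors $\Sym(m_{j_1}\otimes\dots\otimes m_{j_l})$ with $j_i\ge1$ and $\sum_ij_i=j$. Each has Frobenius norm at most $M^jd^{(j-l)/2}$.
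\end{proof}

\subsection{Wick Products and Diagrams}\label{sec:wick}

The Wick product $H_{b_1\dots b_m}(Z)$ is $\prod_ih_{n_i}(Z_i)$, where $n_i$ counts the occurrences of $i$ among $b_1,\dots,b_m$ and $h_n$ is the monic Hermite polynomial for the standard Gaussian weight. It has mean zero when $m\ge1$.

We use the classical diagram formula \cite[Chapter 7]{PT}. Given $j\ge2$ Wick products of positive degree, draw one vertex for each product, with one half-edge for each of its indices. A \emph{connected diagram} is a pairing of all the half-edges that produces a connected multigraph without loops. The joint cumulant of the $j$ products is the sum, over connected diagrams, of the product of the Kronecker deltas of the paired indices.

\section{Matching Cumulants with a Polynomial Map}\label{sec:poly}

For a list $U=(U_2,\dots,U_k)$ of symmetric tensors, define the centered random vector $W_U$ by
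\begin{equation}\label{WU}
(W_U)_a=Z_a+\sum_{j=2}^k\frac1{j!}\sum_{b_1,\dots,b_{j-1}}(U_j)_{ab_1\dots b_{j-1}}H_{b_1\dots b_{j-1}}(Z).
\end{equation}
The next theorem says that these vectors realize all cumulants in a ball whose radius does not depend on $d$. Its proof uses an inequality for tensor contractions, which we establish afterwards in Lemma \ref{network}.

\begin{theorem}\label{cumulants}
There is a constant $\delta\in(0,1/8]$, depending only on $k$, with the following property. For every list $\Delta=(\Delta_2,\dots,\Delta_k)$ of symmetric tensors with $\un\Delta\le2\delta$, there is a list $U$ with $\un U\le4\delta$ such that
\[
\kappa_2(W_U)=I+\Delta_2,\qquad \kappa_j(W_U)=\Delta_j\quad(3\le j\le k).
\]
The list $U$ is the fixed point of an explicit polynomial map that contracts the ball $\un U\le 4\delta$ by a factor $1/2$. The vector $W_U$ is $C$-bounded.
\end{theorem}

\begin{proof}
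Write $Z_a=\sum_bI_{ab}H_b(Z)$. Expand $\kappa_j(W_U)$ by multilinearity and apply the diagram formula. The result is a sum of terms whose number depends only on $k$. Each term is described by a connected loopless multigraph on $j$ vertices. Every vertex carries one of the tensors $I,U_2/2!,\dots,U_k/k!$. One index of that tensor is free, and the others are contracted along the edges.

A vertex carrying $I$ has degree one. If all vertices carry $I$, connectedness forces $j=2$, and the term is $I$. If exactly one vertex carries a tensor $U_l/l!$, connectedness forces all the other vertices to be joined to it, so $l=j$. There are $j$ choices of this vertex and $(j-1)!$ pairings. Since $U_j$ is symmetric, these terms add up to $U_j$. Therefore
\[
\big(\kappa_2(W_U)-I,\ \kappa_3(W_U),\ \dots,\ \kappa_k(W_U)\big)=U+Q(U),
\]
where $Q(U)$ is a list of symmetric tensors, and each term of $Q$ has at least two vertices carrying components of $U$.

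Each term is multilinear in its vertex tensors, and $\un I=1$. Replacing $U$ by $U'$ one vertex at a time and applying Lemma \ref{network}, we find a constant $\Lambda\ge1$, depending only on $k$, such that
\[
\un{Q(U)-Q(U')}\le\Lambda r\,\un{U-U'}\qquad\text{whenever }\un U,\un{U'}\le r\le1 .
\]
Set $\delta=1/(8\Lambda)$ and $r=4\delta$. On the ball $\un U\le r$ the map $U\mapsto\Delta-Q(U)$ has Lipschitz constant at most $1/2$. Since $Q(0)=0$, its values have norm at most $2\delta+r/2=r$. It therefore has a fixed point, which solves $U+Q(U)=\Delta$.

Finally, for a unit vector $v$, the cumulants of $\ip{W_U}{v}$ up to order $k$ are at most $2$ in absolute value. Its $k$th moment is a fixed polynomial in these cumulants, so it is at most $C$.
\end{proof}

\begin{lemma}\label{network}
Consider a connected loopless multigraph on $j\ge2$ vertices. Suppose each vertex $v$ carries a tensor $T_v$ with one index for each incident edge and one further free index. Let $T$ be the tensor of order $j$ obtained by contracting along all edges. Then
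\[
\un T\le\prod_v\un{T_v}.
\]
\end{lemma}

\begin{proof}
An unfolding of $T$ divides the free indices, and hence the vertices, into two nonempty sets. Call them the inputs and the outputs. List the inputs first, in order of decreasing graph distance from the set of outputs. Then list the outputs, in order of increasing distance from the set of inputs. Ties are broken arbitrarily. By following a shortest path we see that every input has a later neighbor and every output has an earlier neighbor.

Direct each edge from its earlier to its later endpoint. Call an index of $T_v$ \emph{incoming} if it belongs to an edge directed into $v$, or if it is the free index and $v$ is an input. Call the remaining indices \emph{outgoing}. By the choice of order, every vertex has indices of both kinds. The linear map $L_v$ from its incoming to its outgoing indices is thus an unfolding of $T_v$, and $\op{L_v}\le\un{T_v}$.

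Take a tensor indexed by the free indices of the inputs, and contract it with the tensors $T_v$ in the listed order. At each stage the current tensor is indexed by the free indices of unprocessed inputs, the free indices of processed outputs, and the edges from processed to unprocessed vertices. Processing $v$ applies $L_v\otimes\mathrm{Id}$, up to a permutation of indices. This multiplies the Frobenius norm by at most $\un{T_v}$. The composition of all the steps is the chosen unfolding of $T$.
\end{proof}

\begin{remark}
Suppose a centered distribution with cumulants $I,0,\dots,0,\Delta_k$ has density $h$ with respect to the Gaussian. The expected Wick products of degree $k$ are then the entries of $\Delta_k$, and Bessel's inequality gives $\|\Delta_k\|_F^2\le k!\,\E h(Z)^2$. Theorem \ref{cumulants} allows $\|\Delta_k\|_F$ to be of order $\sqrt d$, so it cannot be obtained from uniformly bounded densities. Proposition \ref{radius} shows that in a typical direction it reaches a constant fraction of the way to the boundary of the set of possible cumulants.
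\end{remark}

\section{Positive Higher Order Unscented Transform}\label{sec:ut}

The noise in our main theorem need not be exactly Gaussian. Only its first $k$ cumulants matter.

\begin{definition}[Near-Gaussian vector]
Let $\delta$ be the constant of Theorem \ref{cumulants}. A centered random vector $W$ with finite $k$th moments is \textbf{near-Gaussian} if $\un{\kappa_2(W)-I}\le\delta$ and $\un{\kappa_j(W)}\le\delta$ for $3\le j\le k$.
\end{definition}

\begin{theorem}\label{main}
Let $k\ge4$ be even and let $M\ge1$. Let $X=Y+W$, where $Y$ is $M$-bounded, $W$ is near-Gaussian, and $Y$ and $W$ are independent.
\begin{enumerate}
\item[\textup{(a)}] For $0<\tau<1$, the vector $X$ has a positive rule with relative error $\tau$ and at most $CM^{2k}d^{k-1}\log(2/\tau)$ nodes.
\item[\textup{(b)}] The vector $X$ has an exact positive rule with at most $CM^{2k}d^{k-1}\log(dM)$ nodes.
\end{enumerate}
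\end{theorem}

The case $W=Z$ is the result announced in the introduction. The case $Y=0$ uses only the moments of $X$.

We need two lemmas, which are proved in the appendices. The first bounds the error of a weighted sample. The second provides a small set of nodes that can absorb any sufficiently small error exactly.

\begin{lemma}\label{sampling}
Let $X$ and $X'$ be $M$-bounded, with $M\ge1$, and let $n\ge d^2$. There is a random positive measure $\hat\nu$ with at most $n$ atoms, obtained by importance sampling from the law of $X'$, such that
\[
\E\,\big\|\big(\Phi(\hat\nu)-\Phi(X')\big)\Phi(X)^{-1}\big\|_\A\le CM^k\sqrt{d^{k-1}/n}.
\]
\end{lemma}

\begin{lemma}\label{absorb}
Let $\Gamma$ be the set of the $\binom{d+k-1}{k-1}$ vectors in $\R^d$ with nonnegative integer entries of sum at most $k-1$. Let $\psi$ be the moment series of the counting measure on $\Gamma$. There is a constant $C_1$, depending only on $k$, such that every $F\in\A$ with $\an{F-\psi}\le d^{-C_1}$ is the moment series of a positive measure with at most $|\Gamma|$ atoms.
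\end{lemma}

The construction is a successive approximation, as in the proof of the open mapping theorem. Each step turns about half of the remaining mass into atoms and passes its sampling error to the other half. Fix $X=Y+W$ as in Theorem \ref{main}, and put
\[
\varphi=\Phi(X),\qquad \eta=2^{-k-2}\delta,\qquad n=\lceil C_0M^{2k}d^{k-1}\rceil,
\]
where $C_0\ge1$ is sufficiently large in terms of $k$.

\begin{lemma}\label{halving}
Let $E\in\A$ satisfy $\an E\le\eta$. Then $\varphi(1+2E)$ is the moment series of a positive measure. Moreover, there are a positive measure $\nu$ with at most $n$ atoms and a series $E'$ with $\an{E'}\le\eta$ such that
\begin{equation}\label{half}
\varphi\,(1+E)=\tfrac12\Phi(\nu)+\tfrac12\varphi\,(1+E').
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{series}(a), $1+2E=\exp G$ with $\an G\le4\eta\le\delta$. By \eqref{compare} and Theorem \ref{cumulants} there is a vector $W_U$, which we take independent of $Y$, with
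\begin{equation}\label{shifted}
\kappa_j(W_U)=\kappa_j(W)+G_j\qquad(2\le j\le k).
\end{equation}
Put $X'=Y+G_1+W_U$. Comparing cumulants gives
\[
e^{G_0}\Phi(X')=\varphi\exp G=\varphi\,(1+2E),
\]
which proves the first claim.

Both $X$ and $X'$ are $CM$-bounded, and $e^{G_0}\le2$. Let $\hat\nu$ be given by Lemma \ref{sampling}, and set
\[
\nu=e^{G_0}\hat\nu,\qquad E'=1+2E-\Phi(\nu)\varphi^{-1}=e^{G_0}\big(\Phi(X')-\Phi(\hat\nu)\big)\varphi^{-1}.
\]
Then \eqref{half} holds identically. For large $C_0$ we have $\E\an{E'}\le\eta/4$, so some realization satisfies $\an{E'}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Starting from any $E^{(0)}$ with $\an{E^{(0)}}\le\eta$, apply Lemma \ref{halving} $R$ times. This gives
\begin{equation}\label{telescoped}
\varphi\,(1+E^{(0)})=\Phi(\mu_R)+2^{-R}\varphi\,(1+E^{(R)}),\qquad \mu_R=\sum_{r=1}^R2^{-r}\nu_r,
\end{equation}
where $\mu_R$ is a positive measure with at most $Rn$ atoms and $\an{E^{(R)}}\le\eta$.

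(a) Take $E^{(0)}=0$ and $R=\lceil\log_2(4/\tau)\rceil$. By the first claim of Lemma \ref{halving}, both $\varphi(1+E^{(R)})$ and $\varphi(1-E^{(R)})$ are moment series of positive measures. Their sum is $2\varphi$. The first measure therefore assigns to a nonnegative polynomial $p$ of degree at most $k$ an integral between $0$ and $2\E p(X)$. By \eqref{telescoped},
\[
(1-\tau/2)\,\E p(X)\le\int p\,d\mu_R\le\E p(X).
\]
In particular, the mass of $\mu_R$ lies in $[1-\tau/2,1]$. Dividing by this mass gives a positive rule with relative error $\tau$.

(b) We first set aside a small multiple of the measure in Lemma \ref{absorb}. By Lemma \ref{series}(b) and the definition of $\Gamma$, the series $\varphi$, $\varphi^{-1}$ and $\psi$ have norm at most $(dM)^C$. We can thus choose $\omega=(dM)^{-C}$ so that $E^{(0)}=-\omega\psi\varphi^{-1}$ has norm at most $\eta$. Equation \eqref{telescoped} becomes
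\[
\varphi=\Phi(\mu_R)+\omega F,\qquad F=\psi+\omega^{-1}2^{-R}\varphi\,(1+E^{(R)}).
\]
Here $\an{F-\psi}\le2^{-R}(dM)^C$, which is at most $d^{-C_1}$ for some $R\le C\log(dM)$. By Lemma \ref{absorb}, $F=\Phi(\nu_*)$ for a positive measure $\nu_*$ with at most $|\Gamma|\le Cd^{k-1}$ atoms. The measure $\mu_R+\omega\nu_*$ has moment series $\varphi$, and in particular mass one. It is the required rule.
\end{proof}

Algorithm \ref{alg} lists the steps of the exact construction when $Y$ is a finite weighted ensemble.

\begin{algorithm}[ht]
\caption{Positive Higher Order Unscented Transform}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} A finitely supported $Y$ (possibly $Y=0$), its bound $M$, and the cumulants of $W$.
\State \textbf{Outputs:} A positive rule for $Y+W$.
\State Compute $\varphi$, choose $\omega$ and $R$ as in the proof of Theorem \ref{main}(b), and set $E=-\omega\psi\varphi^{-1}$.
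\For{$r=1,\dots,R$}
  \State Compute $G_1,\dots,G_k$ from $1+2E=\exp G$, and solve \eqref{shifted} by fixed point iteration.
  \Repeat
    \State Let $\widehat W$ be uniform on a large sample from \eqref{WU}, independent of $Y$.
    \State Draw $\hat\nu$ from $Y+G_1+\widehat W$ as in Lemma \ref{sampling}.
    \State Set $\nu_r=(1+2E_0)\hat\nu$ and $E'=1+2E-\Phi(\nu_r)\varphi^{-1}$.
  \Until{$\an{E'}\le\eta$}
  \State Set $E=E'$.
\EndFor
\State Solve $\Phi(\nu_*)=\psi+\omega^{-1}2^{-R}\varphi(1+E)$ by the iteration in Appendix \ref{app:absorb}.
\State Return $\sum_r2^{-r}\nu_r+\omega\nu_*$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{cost}
In Theorem \ref{main}, suppose that $Y$ is given by $s$ weighted atoms. Count real arithmetic operations, comparisons, and draws of uniform and Gaussian random numbers. For fixed $k$, Algorithm \ref{alg} computes the nodes and weights of a rule as in part \textup{(b)}, to accuracy $2^{-b}$, at expected cost polynomial in $d$, $M$, $s$ and $b$.
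\end{proposition}

\begin{proof}
The tensors $G_1,\dots,G_k$ are the coefficients of $\log\big((1+2E)/(1+2E_0)\big)$, which is a finite sum in $\A$. Fix a large constant $C_2$. After $O(\log(dM))$ steps, the iteration of Theorem \ref{cumulants} gives a list $U'$ with $\an{\Phi(W_{U'})-\Phi(W_U)}\le(dM)^{-C_2}$. By \eqref{WU} we have $\E|W_{U'}|^{2k}\le d^C$. Chebyshev's inequality shows that a sample of $W_{U'}$ of polynomial size satisfies
\[
\an{\Phi(\widehat W)-\Phi(W_U)}\le2(dM)^{-C_2}
\]
with probability at least $3/4$.

On this event $\widehat W$ is $C$-bounded, because that property depends only on the $k$th moment tensor. For large $C_2$, replacing $W_U$ by $\widehat W$ contributes at most $\eta/2$ to $\an{E'}$. For large $C_0$, Lemma \ref{sampling} and Markov's inequality show that the second sampling step contributes at most $\eta/2$ with probability at least $1/2$. Each trial therefore succeeds with probability at least $3/8$.

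The series $E'$ is computed from the atoms actually drawn, so \eqref{half} remains exact. The test $\an{E'}\le\eta$ consists of scalar inequalities and tests of positive semidefiniteness for matrices of polynomial size. The last iteration contracts by a factor $1/2$ and needs $O(b)$ steps.
\end{proof}

For a distribution without noise, Theorem \ref{main} applies after covariance inflation, which leaves the mean and all higher cumulants unchanged.

\begin{corollary}[Covariance inflation]
Let $X$ have mean $\mu$ and invertible covariance $\Sigma$, and suppose that $\Sigma^{-1/2}(X-\mu)$ is $L$-bounded. For $0<\varepsilon\le1$ there is a positive rule with at most
\[
CL^{2k}\varepsilon^{-k}d^{k-1}\log(dL/\varepsilon)
\]
nodes that has mean $\mu$, covariance $(1+\varepsilon)\Sigma$, and exactly the cumulants of $X$ in orders $3,\dots,k$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(b) with $Y=(\varepsilon\Sigma)^{-1/2}(X-\mu)$, $W=Z$ and $M=L/\sqrt\varepsilon\ge1$. Then map the nodes by $x\mapsto\mu+(\varepsilon\Sigma)^{1/2}x$.
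\end{proof}

We now return to the setting of \cite{EB}, where only four moments are known and they are arbitrary. We standardize so that the mean is $0$ and the covariance is $I$. The sum $\sum_i|w_i|$ does not detect cancellation between remote nodes of small weight, so we also bound the absolute fourth moments of the rule.

\begin{corollary}[Arbitrary skewness and kurtosis]\label{signed}
Let $k=4$. Let $S$ and $K$ be symmetric tensors of orders $3$ and $4$, and put
\[
B=\max\big\{\un S,\ \un{K-\E Z^{\otimes4}}\big\},\qquad \chi=\max\{1,\ 2B/\delta-1\}.
\]
There is a rule with at most $Cd^3\log d$ nodes, total weight one, and moments exactly $0,I,S,K$, such that
\[
\sum_i|w_i|\le\chi\qquad\text{and}\qquad\sum_i|w_i|\ip{\sigma_i}{v}^4\le4\chi\quad\text{for all unit }v .
\]
It is positive if $B\le\delta$. If $0,I,S,K$ are the moments of a log-concave distribution, then $\chi\le C\log d$.
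\end{corollary}

\begin{proof}
Put $\kappa=K-\E Z^{\otimes4}$ and $t=\delta/\max\{\delta,B\}$. Theorems \ref{cumulants} and \ref{main}(b), with $Y=0$, give a positive rule $\nu_t$ with moments $0,I,tS,\E Z^{\otimes4}+t\kappa$. They also give a positive rule $\nu_0$ with the Gaussian moments. The rule $t^{-1}\nu_t-(t^{-1}-1)\nu_0$ has the required moments. The two bounds follow because $2/t-1=\chi$ and the directional fourth moments of $\nu_t$ and $\nu_0$ are at most $3+\delta$.

Now let $X$ be log-concave with these moments. Klartag's theorem \cite{Kl} gives the Poincar\'e inequality $\Var f(X)\le P\,\E|\nabla f(X)|^2$ with $1\le P\le C\log d$. For a symmetric matrix $A$ put $q_A=X^\top AX$, so that $\Var q_A\le4P\|A\|_F^2$. For a symmetric 3-tensor $T$ put
\[
f_T(x)=\ip{T}{x^{\otimes3}-3I\otimes x}.
\]
Then $\partial_af_T(X)=3(q_{T_a}-\E q_{T_a})$, where $T_a$ is the $a$th slice of $T$. Hence $\Var f_T(X)\le36P^2\|T\|_F^2$. The unfoldings of $S$ and $\kappa$ need only be tested on symmetric tensors, and
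\begin{gather*}
\ip{S}{v\otimes A}=\Cov(\ip Xv,q_A),\qquad \ip{\kappa}{v\otimes T}=\Cov(\ip Xv,f_T(X)),\\
\ip{\kappa}{A\otimes A'}=\Cov(q_A,q_{A'})-2\ip{A}{A'}.
\end{gather*}
The Cauchy--Schwarz inequality gives $B\le\max\{2\sqrt P,\,6P,\,4P+2\}=6P$.
\end{proof}

\begin{remark}
The rules $\nu_t$ and $\nu_0$ are produced by Algorithm \ref{alg} from $S$ and $K$ alone. Neither the bound on the number of nodes nor the bound on the condition number depends on the accuracy requested.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We test the results of Sections \ref{sec:poly} and \ref{sec:ut} on a random tensor. Let $d\ge k$ and $m=\binom dk$. Choose independent uniform signs $\epsilon_\beta$, one for each $k$-element subset $\beta$ of $\{1,\dots,d\}$. Let $T^\epsilon$ be the symmetric tensor with entry $\epsilon_\beta$ at every ordering of $\beta$, and with entry $0$ wherever an index is repeated.

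\begin{lemma}\label{signs}
With probability tending to one as $d\to\infty$,
\[
\un{T^\epsilon}\le Cd^{(k-1)/2}\qquad\text{and}\qquad\max_{|v|=1}|\ip{T^\epsilon}{v^{\otimes k}}|\le C\sqrt d .
\]
\end{lemma}

\begin{proof}
If $\|A\|_F=1$, then $\ip{T^\epsilon}{A}=\sum_\beta\epsilon_\beta a_\beta$ with $\sum_\beta a_\beta^2\le k!$. By Hoeffding's inequality its absolute value exceeds $t$ with probability at most $2e^{-t^2/(2\cdot k!)}$. The norm of an unfolding is at most twice its maximum over pairs from $1/4$-nets of the two unit spheres, and at most $9^{2d^{k-1}}$ pairs are needed. The maximum of $|\ip{T^\epsilon}{v_1\otimes\dots\otimes v_k}|$ over unit vectors is at most twice its maximum over $k$-tuples from a $1/(2k)$-net, and at most $(4k+1)^{kd}$ tuples are needed. Union bounds finish the proof.
\end{proof}

\begin{proposition}\label{radius}
With probability tending to one as $d\to\infty$, the following holds for the sequence $\kappa_1=0$, $\kappa_2=I$, $\kappa_3=\dots=\kappa_{k-1}=0$, $\kappa_k=\lambda T^\epsilon$. If $|\lambda|\le cd^{-(k-1)/2}$, it is the cumulant sequence of a near-Gaussian vector $W_U$. If $|\lambda|\ge Cd^{-(k-1)/2}$, it is not the cumulant sequence of any random vector.
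\end{proposition}

\begin{proof}
The first claim follows from Lemma \ref{signs} and Theorem \ref{cumulants}. If $X$ has these cumulants, then $\E X^{\otimes k}=\E Z^{\otimes k}+\lambda T^\epsilon$. The tensor $T^\epsilon$ vanishes at repeated indices, while $\E Z^{\otimes k}$ vanishes at distinct indices. Hence $\E|X|^k=\E|Z|^k$ and $\E\ip{T^\epsilon}{X^{\otimes k}}=\lambda k!\,m$. Lemma \ref{signs} gives $|\lambda|k!\,m\le C\sqrt d\,d^{k/2}$, which proves the second claim.
\end{proof}

The next theorem shows that the power of $d$ in Theorem \ref{main} is optimal and that the noise cannot be omitted. Part (a) is the usual parameter count, and part (c) adapts the examples of \cite{RS,dDK}. For part (b) we use Warren's theorem \cite{Wa}: if $m\ge q$, then $m$ real polynomials of degree at most $\ell$ in $q$ variables realize at most $(4e\ell m/q)^q$ sign vectors in $\{-1,1\}^m$.

\begin{theorem}\label{lower}
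There are positive constants $M_0$, $\tau_0$ and $c$, depending only on $k$, such that for every $d\ge2$ each of the following holds for some $M_0$-bounded vector $Y$ independent of $Z$.
\begin{enumerate}
\item[\textup{(a)}] Every exact rule for $Y+Z$, even with signed weights, has at least $d^{k-1}/k!$ nodes.
\item[\textup{(b)}] Every positive rule for $Y+Z$ with relative error $\tau_0$ has at least $cd^{k-1}$ nodes.
\item[\textup{(c)}] Every exact positive rule for $Y$ has at least $\sum_{j=0}^k\binom dj$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As $Y$ runs through the vectors of Theorem \ref{cumulants}, the series $\Phi(Y+Z)$ cover an open subset of the affine space $\{F_0=1\}$, whose dimension is $\binom{d+k}k-1$. The series of rules with $N$ nodes and total weight one form a polynomial image of $\R^{N(d+1)-1}$. This image has measure zero unless $N\ge\binom{d+k}k/(d+1)$, which is at least $d^{k-1}/k!$.

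(b) By decreasing $c$ we may assume that $d$ is large. Put $N'=\lfloor\theta d^{k-1}\rfloor$ for a small constant $\theta$. Consider tensors
\[
T'=\sum_{i=1}^{2N'}a_ix_i^{\otimes k},
\]
and record the signs of their $m$ entries $T'_\beta$, counting zero as positive. These are the strict signs of the polynomials $T'_\beta+t$ at some small $t>0$. The polynomials have degree $k+1$ in $q=2N'(d+1)+1\le C\theta m$ variables. Fix $\theta$ so small that Warren's bound is at most $e^{m/16}$. By Hoeffding's inequality, $\epsilon$ lies within Hamming distance $m/4$ of a given sign vector with probability at most $e^{-m/8}$. We can therefore fix $\epsilon$ that satisfies Lemma \ref{signs} and differs from the signs of every $T'$ in more than $m/4$ places.

Let $Y$ be the vector of Proposition \ref{radius} with $\lambda=cd^{-(k-1)/2}$, and put $X=Y+Z$. The entry of $\E X^{\otimes k}$ at $\beta$ is $\lambda\epsilon_\beta$. Thus, for every $T'$ as above,
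\begin{equation}\label{far}
\|\E X^{\otimes k}-T'\|_F^2\ge\lambda^2m/4\ge cd .
\end{equation}

Suppose a rule with at most $N'$ nodes has relative error $\tau$, and put $D=\E X^{\otimes k}-\sum_iw_i\sigma_i^{\otimes k}$. If $A$ is symmetric and $\max_{|v|=1}|\ip{A}{v^{\otimes k}}|\le1$, then both polynomials $|x|^k\pm\ip{A}{x^{\otimes k}}$ are nonnegative. Applying the error bound to them gives
\[
|\ip AD|\le r:=\tau\,\E|X|^k\le C\tau d^{k/2}.
\]
By the separation theorem, $D$ lies in the convex hull of the tensors $\pm rv^{\otimes k}$ with $|v|=1$. We now use Maurey's sampling argument \cite{Pi}. The average of $N'$ independent draws from this convex combination has mean squared distance at most $r^2/N'$ from $D$. Adding a good realization to $\sum_iw_i\sigma_i^{\otimes k}$ gives a tensor $T'$ with
\[
\|\E X^{\otimes k}-T'\|_F^2\le C\tau^2d/\theta .
\]
This contradicts \eqref{far} when $\tau=\tau_0$ is small enough.

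(c) Let $Y$ take values in $\{-1,1\}^d$, with density $1+\sum_\beta a_\beta\prod_{i\in\beta}x_i$ relative to the uniform measure. The sum is over subsets with $1\le|\beta|\le k$, and $\sum_\beta|a_\beta|<1$. The density is at most $2$, so $Y$ is $C$-bounded by Khintchine's inequality. An exact positive rule integrates $\sum_i(x_i^2-1)^2$ to zero, so its nodes lie in $\{-1,1\}^d$. The numbers $a_\beta$ are moments of $Y$, and they fill an open subset of $\R^{N_0-1}$, where $N_0=\sum_{j=0}^k\binom dj$. The corresponding moments of rules with fewer than $N_0$ nodes in $\{-1,1\}^d$ lie in finitely many proper affine subspaces. Any choice of $(a_\beta)$ outside these subspaces proves the claim.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}

For even $k\ge4$ and a fixed bound $M\ge M_0$ on the marginals, adding standard Gaussian noise lowers the worst-case size of an exact positive rule from order $d^k$ to order at most $d^{k-1}\log d$. For a small fixed relative error the worst-case order is exactly $d^{k-1}$. We have not decided whether the logarithm is needed for exact rules. It enters only through the number of halving steps taken before Lemma \ref{absorb} applies.

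The results are asymptotic in $d$. We have not optimized the constants or the factor $M^{2k}$, and we make no claim of a saving in small dimensions. It would be useful to know how little noise suffices to improve on Tchakaloff's count.

Two further questions concern the hypotheses. For a general log-concave distribution, Corollary \ref{signed} gives condition number $O(\log d)$, and we do not know whether positive weights are possible with a comparable number of nodes. Also, outside the near-Gaussian range, Algorithm \ref{alg} needs an ensemble representing $Y$. It is open how far an efficient positive transform can go when only the moments are given.

\appendix

\section{Proof of Lemma \ref{sampling}}

\begin{proof}
Put $\rho(x)=\max\{1,|x|/(M\sqrt d)\}$ and $z=\E\rho(X')^k$, so that $1\le z\le2$. Draw $x_1,\dots,x_n$ independently from the distribution with density $\rho^k/z$ relative to the law of $X'$. Let $\hat\nu$ give weight $z\rho(x_i)^{-k}/n$ to $x_i$. Then $D=\Phi(\hat\nu)-\Phi(X')$ has mean zero.

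Put $y_i=x_i/(M\rho(x_i))$. Then $|y_i|\le\sqrt d$. For a unit vector $v$, H\"older's inequality gives
\begin{equation}\label{four}
\E\ip{y_i}{v}^4=z^{-1}\,\E\big[\rho(X')^{k-4}\ip{X'/M}{v}^4\big]\le z^{-4/k}\le1 .
\end{equation}
The tensor $\Phi(\hat\nu)_j$ is the average of the independent tensors $zM^j\rho(x_i)^{j-k}y_i^{\otimes j}$. Each has Frobenius norm at most $2M^jd^{j/2}$, so
\begin{equation}\label{frob}
\E\|D_j\|_F\le2M^jd^{j/2}/\sqrt n\qquad(0\le j\le k).
\end{equation}

We next gain a factor $\sqrt d$ for $D_k$ in the unfolding norm. By symmetry and transposition it is enough to consider unfoldings into groups of sizes $a$ and $b$ with $a+b=k$ and $1\le a\le b$. In particular $b\ge2$. Put
\[
V_i=y_i^{\otimes a}(y_i^{\otimes b})^\top,\qquad V=\sum_i\epsilon_iV_i,
\]
with independent uniform signs $\epsilon_i$. The standard symmetrization inequality \cite[Lemma 6.3]{LT} gives $\E\op{\sum_i(V_i-\E V_i)}\le2\E\op V$. We split
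\[
VV^\top=n\,\E V_1V_1^\top+\sum_i\big(V_iV_i^\top-\E V_iV_i^\top\big)+\sum_{i<l}\epsilon_i\epsilon_l\big(V_iV_l^\top+V_lV_i^\top\big)
\]
and bound the three parts in turn.

Let $A$ be a tensor of order $a$ with $\|A\|_F=1$. Let $A_\gamma\in\R^d$ be the vectors obtained by fixing its first $a-1$ indices. By the Cauchy--Schwarz inequality and \eqref{four},
\[
\E\ip{A}{y_1^{\otimes a}}^2\le d^{a-1}\sum_\gamma\E\ip{A_\gamma}{y_1}^2\le d^{a-1}.
\]
Since $V_1V_1^\top=|y_1|^{2b}y_1^{\otimes a}(y_1^{\otimes a})^\top$, the first part has operator norm at most $nd^{k-1}$.

The second part is a sum of independent centered matrices, and $\|V_iV_i^\top\|_F\le d^k$. Its expected Frobenius norm is at most $\sqrt n\,d^k$. This is at most $nd^{k-1}$ because $n\ge d^2$.

For $i\ne l$ we have $|\ip{y_i}{y_l}|\le d$, and \eqref{four} gives $\E\ip{y_i}{y_l}^4\le d^2$. Since $b\ge2$,
\[
\E\|V_iV_l^\top\|_F^2\le d^{2a}\,\E\ip{y_i}{y_l}^{2b}\le d^{2a}\,d^{2b-4}\,d^2=d^{2k-2}.
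\]
The products $\epsilon_i\epsilon_l$ with $i<l$ are orthonormal, so the third part has expected squared Frobenius norm at most $2n^2d^{2k-2}$.

Together these bounds give $\E\op V^2\le(2+\sqrt2)nd^{k-1}$. The unfolding of $D_k$ equals $(zM^k/n)\sum_i(V_i-\E V_i)$. Summing over $a$, we obtain
\begin{equation}\label{top}
\E\un{D_k}\le CM^k\sqrt{d^{k-1}/n}.
\end{equation}

Finally, by \eqref{product}, the coefficient of order $j$ of $D\,\Phi(X)^{-1}$ is
\[
D_j+\sum_{l=1}^j\binom jl\Sym\big(D_{j-l}\otimes(\Phi(X)^{-1})_l\big).
\]
By \eqref{frob} and Lemma \ref{series}(b), the sum has expected Frobenius norm at most $CM^jd^{(j-1)/2}/\sqrt n$. The term $D_j$ is bounded by \eqref{frob} when $j<k$ and by \eqref{top} when $j=k$. This proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{absorb}}\label{app:absorb}

\begin{proof}
Give $\A$ the inner product $\sum_j\ip{F_j}{G_j}$, with norm $\|\cdot\|_2$. By \eqref{compare}, $\|F\|_2\le C\sqrt d\,\an F$. For $h=(s_\alpha,t_\alpha)_{\alpha\in\Gamma}$ with $s_\alpha\in\R$ and $t_\alpha\in\R^d$, let $\Psi(h)$ be the moment series of the measure with weight $1+s_\alpha$ at $\alpha+t_\alpha$. Then $\Psi$ is a polynomial map and $\Psi(0)=\psi$. Let $J$ be its derivative at $0$.

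For $P\in\A$ put $p(x)=\sum_j\ip{P_j}{x^{\otimes j}}$. Then
\[
\ip{P}{\Psi(h)}=\sum_{\alpha\in\Gamma}(1+s_\alpha)\,p(\alpha+t_\alpha),
\qquad\text{so}\qquad
J^\top P=\big(p(\alpha),\nabla p(\alpha)\big)_{\alpha\in\Gamma}.
\]
Newton's interpolation formula writes any polynomial $q$ of degree at most $k-1$ as
\[
q(x)=\sum_{\beta\in\Gamma}q_\beta\prod_{i=1}^d\binom{x_i}{\beta_i},
\]
where $q_\beta$ is the forward difference of $q$ of order $\beta$ at the origin. This difference uses only values on $\Gamma$, and $|q_\beta|\le2^{k-1}\max_\Gamma|q|$. Every coefficient of $q$ is therefore at most $d^C\max_\Gamma|q|$ in absolute value. Apply this to each partial derivative of $p$, and note that $P_0=p(0)$. We obtain $\|P\|_2\le d^C|J^\top P|$.

Thus $J$ is onto, and $J^+=J^\top(JJ^\top)^{-1}$ is a right inverse of $J$. We can choose $L=d^C\ge1$ that bounds both the norm of $J^+$ and the norm of the second derivative of $\Psi$ on $|h|\le1$. Suppose $\|F-\psi\|_2\le1/(4L^3)$, which holds when $C_1$ is large. On the ball $|h|\le r=1/(2L^2)$ consider the map
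\[
h\mapsto J^+\big(F-\Psi(h)+Jh\big).
\]
Its Lipschitz constant is at most $L^2r=1/2$, and it sends $0$ to a point of norm at most $r/2$. It therefore maps the ball into itself and has a fixed point $h$. Applying $J$ to the fixed point equation gives $\Psi(h)=F$. All the weights satisfy $1+s_\alpha\ge1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BaT} {\sc C.~Bayer and J.~Teichmann}, {\em The proof of Tchakaloff's theorem}, Proc. Amer. Math. Soc., 134 (2006), pp.~3035--3040.

\bibitem{Bl} {\sc G.~Blekherman}, {\em There are significantly more nonnegative polynomials than sums of squares}, Israel J. Math., 153 (2006), pp.~355--380.

\bibitem{BT} {\sc G.~Blekherman and Z.~Teitler}, {\em On maximum, typical and generic ranks}, Math. Ann., 362 (2015), pp.~1021--1031.

\bibitem{BM} {\sc J.~Buczy\'nski and M.~Micha{\l}ek}, {\em The asymptotics of maximal rank of three-way tensors}, arXiv:2611.34052, 2026.

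\bibitem{CF} {\sc E.~A. Cornish and R.~A. Fisher}, {\em Moments and cumulants in the specification of distributions}, Rev. Inst. Internat. Statist., 5 (1938), pp.~307--320.

\bibitem{dDK} {\sc P.~J. di~Dio and M.~Kummer}, {\em The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions}, arXiv:1903.00598, 2019.

\bibitem{dDS} {\sc P.~J. di~Dio and K.~Schm\"udgen}, {\em The multidimensional truncated moment problem: the moment cone}, arXiv:1809.00584, 2018.

\bibitem{EB} {\sc D.~Easley and T.~Berry}, {\em A higher order unscented transform}, arXiv:2006.13429, 2020.

\bibitem{Fl} {\sc A.~I. Fleishman}, {\em A method for simulating non-normal distributions}, Psychometrika, 43 (1978), pp.~521--532.

\bibitem{HOL} {\sc S.~Hayakawa, H.~Oberhauser, and T.~Lyons}, {\em Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures}, Proc. R. Soc. A, 479 (2023).

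\bibitem{JU} {\sc S.~J. Julier and J.~K. Uhlmann}, {\em Unscented filtering and nonlinear estimation}, Proc. IEEE, 92 (2004), pp.~401--422.

\bibitem{Kl} {\sc B.~Klartag}, {\em Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inven. Anal., (2023), Paper No.~4.

\bibitem{Kup} {\sc G.~Kuperberg}, {\em Numerical cubature using error-correcting codes}, SIAM J. Numer. Anal., 44 (2006), pp.~897--907.

\bibitem{LT} {\sc M.~Ledoux and M.~Talagrand}, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{McC} {\sc P.~McCullagh}, {\em Tensor Methods in Statistics}, Chapman and Hall, 1987.

\bibitem{MSp} {\sc J.~A. Mingo and R.~Speicher}, {\em Sharp bounds for sums associated to graphs of matrices}, J. Funct. Anal., 262 (2012), pp.~2272--2288.

\bibitem{MS} {\sc R.~Minnozzi and M.~Sagliano}, {\em A unified unscented transform for uncertainty quantification and propagation}, arXiv:2611.41604, 2026.

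\bibitem{PT} {\sc G.~Peccati and M.~S. Taqqu}, {\em Wiener Chaos: Moments, Cumulants and Diagrams}, Springer, 2011.

\bibitem{Pi} {\sc G.~Pisier}, {\em Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. No.~5, \'Ecole Polytechnique, 1981.

\bibitem{RS} {\sc C.~Riener and M.~Schweighofer}, {\em Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions}, arXiv:1607.08404, 2016.

\bibitem{Tch} {\sc V.~Tchakaloff}, {\em Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs}, Bull. Sci. Math., 81 (1957), pp.~123--134.

\bibitem{VM} {\sc C.~D. Vale and V.~A. Maurelli}, {\em Simulating multivariate nonnormal distributions}, Psychometrika, 48 (1983), pp.~465--471.

\bibitem{Wa} {\sc H.~E. Warren}, {\em Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968), pp.~167--178.

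\end{thebibliography}

\end{document}
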